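\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\MakeUppercase}
\newtheorem{mydef}{Definition}
\newtheorem{myprop}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\dtv}{d_{TV}}

\begin{document}

\title{A Monotonicity Approach to the Consistency of\\ P\'olya Tree Copula Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the consistency theorem of Ning and Shephard for the Dirichlet-based P\'olya tree (D-P tree) prior on a copula. We regroup the product formula for the posterior mean so that each fraction is at most one and increases with the data. The first fact controls the bias and the second controls the posterior variance. For a tree with $M$ levels and $N$ observations, the variance bound improves to $1/(4N)$, and the sample size needed for consistency in total variation drops from $2^{10M}M^{2+\eta}$ to anything of larger order than $4^MM^2$. No smoothness is needed. The original bound on the posterior mean omits a discretization term, and we prove it in exactly the cases where it is true. A separate argument removes every restriction on the relative growth of $M$ and $N$.

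KEY WORDS: copula, P\'olya tree, posterior consistency, predictive distribution, total variation
\end{abstract}

\section{Introduction}

A copula is what remains of a joint distribution once its marginals have been made uniform \citep{sklar1959}, and so it is the natural target in the estimation of dependence. \citet{ning2017} estimate a bivariate copula with a P\'olya tree that splits each square into four, which they call the D-P tree. Their main theoretical result, Proposition 5, bounds the error of the posterior mean, bounds the posterior variance, and concludes that the posterior is consistent in total variation.

In this article, we obtain all three conclusions from one way of writing the posterior mean. The proof consists of Proposition \ref{prop:mono} and Appendix \ref{app:main}. Beyond conjugacy, it uses only the Cauchy--Schwarz and Markov inequalities and the approximation of a density by its cell averages.

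Earlier work on the consistency of P\'olya trees follows two routes. The first applies general theorems on posterior distributions. In this way \citet{barron1999} obtained Hellinger consistency for hyper-parameters growing like $8^m$ at level $m$, and \citet{walker2004} weakened the growth condition; see \citet{walker2001} for the posterior mean and \citet{beraha2025} for trees of random depth. These arguments require a prior mass condition, and they do not give the bounds on the mean and variance sought here.

The second route computes with the conjugate posterior, and is the closest to ours. \citet{ning2017} compare each factor along a branch with the corresponding ratio of true probabilities, and then multiply the errors together. \citet{castillo2017} and \citet{castillo2019} also control such products along branches, and obtain sharp supremum-norm rates for densities bounded away from zero. \citet{correa2025} study Kullback--Leibler consistency for multivariate trees. Our argument never divides by a true cell probability, so it needs no expansion of products, no concentration event and no separate treatment of regions of low density.

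The ingredients are classical. The product formula for the posterior mean is found in \citet{lavine1992}. Computing a second moment by adding one observation is the P\'olya urn calculation \citep{blackwell1973}. The Cauchy--Schwarz bound for a histogram is standard \citep{devroye1985}. Our contribution is the regrouping \eqref{eq:key} and the use we make of it.

Section \ref{sec:prior} sets the notation and reviews the original theorem. Section \ref{sec:approach} gives the regrouped formula, and Section \ref{sec:cons} states the results. Section \ref{sec:disc} discusses extensions, and Section \ref{sec:concl} concludes. The remaining proofs are in the Appendix.

\section{The D-P tree prior on a copula}
\label{sec:prior}

\subsection{The Prior and Its Posterior}

Let $\Pi_m$ be the partition of $I=[0,1]^2$ into $4^m$ dyadic squares, which we call the cells of level $m$. For $A\in\Pi_M$, write $I=A_0\supset A_1\supset\dots\supset A_M=A$ for the cells containing $A$.

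\begin{mydef}
For each $j\ge1$ and each cell of level $j-1$, give its four children $A\in\Pi_j$ weights $Z_A$ with joint distribution $Dirichlet(j^2,j^2,j^2,j^2)$, independently over parent cells. The $M$-level D-P tree $\cP_M$ is the random probability measure that is uniform within each $A\in\Pi_M$ and has $\cP_M(A)=\prod_{j=1}^M Z_{A_j}$.
\end{mydef}

Let $\bY=(Y_1,\dots,Y_N)$ be i.i.d.\ from a copula $C$, viewed as a measure on $I$, and let $n(A)$ be the number of observations in $A$. Each observation multiplies the likelihood by the weights along its branch. Under the posterior, the weight vectors therefore remain independent and Dirichlet, with parameter $j^2+n(A)$ for $A\in\Pi_j$. We write $\hat C_M=\E(\cP_M|\bY)$ for the posterior mean. An expectation without conditioning is taken over both the posterior and the sample from $C$.

Put $\dtv(Q,Q')=\sup_B|Q(B)-Q'(B)|$, over Borel sets $B$. If the probability measures $Q$ and $Q'$ are both uniform within the cells of level $M$, then
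\begin{equation}\label{eq:tv}
\dtv(Q,Q')=\sum_{A\in\Pi_M}\{Q(A)-Q'(A)\}_+=\frac12\sum_{A\in\Pi_M}|Q(A)-Q'(A)|.
\end{equation}

\begin{mydef}
The checkerboard copula $C_M$ is uniform within each $A\in\Pi_M$ and has $C_M(A)=C(A)$. We set $b_M=\dtv(C_M,C)$ and $\gamma(M)=\min\{C(A):A\in\Pi_M,\ C(A)>0\}$.
\end{mydef}

\subsection{Ning and Shephard's Consistency Theorem}

Proposition 5 of \citet{ning2017} assumes that $C$ has a continuously differentiable density. (The hypothesis is written $C\in C^1$, and the proof differentiates the density.) It makes three assertions:
\begin{itemize}
\item[(a)] $\sup_B|\hat C_M(B)-C(B)|=O(R)$, where $R=\max\left\{\dfrac{M}{\sqrt N\gamma(M)},\dfrac{M^3}{N\gamma(M)}\right\}$;
\item[(b)] $\sup_B\var(\cP_M(B)|\bY)=O\left(\dfrac{M}{N\gamma(M)}\right)$;
\item[(c)] if $M\to\infty$ and $N$ is of order $2^{10M}M^{2+\eta}$ with $\eta>0$, then $P(\dtv(\cP_M,C)\ge\delta|\bY)\to0$ for every $\delta>0$.
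\end{itemize}
The left side of (a) is random, and we read the bound in probability.

Assertion (a) needs a correction. For fixed $M$, its right side tends to zero as $N\to\infty$, although $\hat C_M$ remains a histogram on a fixed grid. The original proof produces a discretization term and then drops it. We prove (a) with $C_M$ in place of $C$, which changes nothing when $B$ is a union of cells of level $M$. We then show that this yields (a) as printed whenever that statement is true.

\section{Our approach: regrouping the posterior mean}
\label{sec:approach}

Write $\hat C_M^x$ for the posterior mean after one further observation $x\in I$ is added to $\bY$.

\begin{myprop}[Monotonicity]\label{prop:mono}
For every sample of size $N\ge0$ and every $A\in\Pi_M$,
\begin{equation}\label{eq:key}
(N+4)\,\hat C_M(A)=\{M^2+n(A)\}\prod_{j=1}^{M-1}\frac{j^2+n(A_j)}{4(j+1)^2+n(A_j)}.
\end{equation}
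Consequently, for every $x\in I$ and every Borel set $B$,
\begin{align}
(N+4)\,\hat C_M(A)&\le M^2+n(A),\label{eq:upper}\\
(N+4)\,\hat C_M(B)&\le (N+5)\,\hat C_M^x(B).\label{eq:mono}
\end{align}
\end{myprop}

\noindent Proof: By independence,
\[
\hat C_M(A)=\prod_{j=1}^M\frac{j^2+n(A_j)}{4j^2+n(A_{j-1})}.
\]
The first denominator is $N+4$. Placing each numerator but the last over the next denominator gives \eqref{eq:key}. Every fraction in \eqref{eq:key} is at most one, which gives \eqref{eq:upper}. Every factor increases with its count, which gives \eqref{eq:mono} for cells of level $M$. Both measures are uniform within those cells, so \eqref{eq:mono} holds for all $B$. $\square$

\medskip
Thus, by \eqref{eq:upper}, the prior adds at most $M^2$ observations to a cell. By \eqref{eq:mono}, a new observation removes at most a fraction $1/(N+5)$ of the mass of any set.

\section{Consistency of the D-P tree posterior}
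\label{sec:cons}

\subsection{The Main Result}

\begin{myprop}[Consistency]\label{prop:main}
Let $C$ be any copula and let $M,N\ge1$.
\begin{enumerate}
\item The posterior mean satisfies
\[
\E\sup_B|\hat C_M(B)-C_M(B)|\le\frac{(M+\frac12)2^M}{\sqrt N}\le\frac{2M}{\sqrt N\gamma(M)}.
\]
\item For every sample and every Borel set $B$,
\[
\var(\cP_M(B)|\bY)\le\frac{\hat C_M(B)\{1-\hat C_M(B)\}}{N+5}\le\frac1{4N}.
\]
\item We have $\E\,\dtv(\cP_M,C_M)\le(M+1)2^M/\sqrt N$. If $C$ has a density, $M\to\infty$ and $N=N_M$ satisfies $N/(4^MM^2)\to\infty$, then for every $\delta>0$,
\[
P(\dtv(\cP_M,C)\ge\delta|\bY)\to0
\]
in probability. The convergence is almost sure if $\sum_M M2^M/\sqrt{N_M}<\infty$.
\end{enumerate}
\end{myprop}

Part 2 implies (b), since $\gamma(M)\le1$. Its first bound is the variance under a Dirichlet process with mean $\hat C_M$ and total mass $N+4$ \citep{ferguson1973}, and it is attained when $B$ is a cell of level one.

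Part 3 implies (c), with almost sure convergence, since in that regime $M2^M/\sqrt N=O(16^{-M})$. It also covers, for every copula density, the sample size $2^{4M}M^{2+\eta}$ that Proposition 6 of \citet{ning2017} gives for Gaussian copulas and for densities bounded below. The existence of a density is necessary, because $\cP_M$ gives no mass to Lebesgue null sets.

\subsection{The Discretization Term}

Part 1 is the corrected form of (a). The next result shows that the correction loses nothing.

\begin{myprop}[Discretization]\label{prop:disc}
For every copula and every sample,
\[
\tfrac12b_M\le\sup_B|\hat C_M(B)-C(B)|\le b_M+\sup_B|\hat C_M(B)-C_M(B)|.
\]
Hence (a) holds along a sequence of pairs $(M,N)$ if and only if $b_M=O(R)$. This condition fails for the copula density $c(u,v)=1+\frac12(1-2u)(1-2v)$ with $N=2^{10M}M^3$.
\end{myprop}

For a continuously differentiable density, $b_M\le2^{-M}\sup|\nabla c|$. The full error in (a) is then $O(2^{-M}+R)$ in probability.

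\section{Discussion}
\label{sec:disc}

\subsection{Trees of Arbitrary Depth}

Proposition \ref{prop:main} asks for more observations than cells. The simulations of \citet{ning2017} use $M=10$ and $N\le10^5$, so that most cells are empty. Monotonicity also handles this regime. The following supplement is not needed for the results above.

\begin{myprop}[Arbitrary depth]\label{prop:deep}
For every copula, every $N\ge1$ and all $1\le L\le M$,
\[
\E\,\dtv(\cP_M,C)\le2b_L+\frac{(L+1)2^L}{\sqrt N}+\sqrt{\frac2L}.
\]
In particular, if $C$ has a density, then $\E\,\dtv(\cP_M,C)\to0$ whenever $M\to\infty$ and $N\to\infty$.
\end{myprop}

For copulas with a density, this result and part 2 of Proposition \ref{prop:main} contain the point-wise convergence in Proposition 4 of \citet{ning2017}, uniformly over $B$.

\subsection{Higher Dimension and Other Hyper-parameters}

Suppose that each cube in $[0,1]^d$ has $2^d$ children, with a common hyper-parameter $a_j>0$ at level $j$. The fractions in \eqref{eq:key} become $\{a_j+n(A_j)\}/\{2^da_{j+1}+n(A_j)\}$, and $N+4$ becomes $N+2^da_1$. Provided that $a_j\le2^da_{j+1}$, the same proof gives
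\[
\var(\cP_M(B)|\bY)\le\frac1{4N},\qquad
\E\,\dtv(\cP_M,C)\le b_M+\sqrt{\frac{2^{dM}}N}+\frac{a_M2^{dM}}N.
\]

\section{Conclusion}
\label{sec:concl}

The consistency of the D-P tree rests on two features of \eqref{eq:key}: its fractions are at most one, and they increase with the counts. These reduce the problem to the usual estimate for a histogram, and they show that the bound on the posterior variance does not grow with the depth. Our bounds are in total variation. They leave open the polynomial rate in Kullback--Leibler divergence suggested by the simulations of \citet{ning2017}.

\appendix
\begin{center}\bf\LARGE APPENDIX\end{center}

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:main}}
\label{app:main}

Let $Q$ be a random probability measure, uniform within the cells of level $M$, with mean $\bar Q$ and with $\var\,Q(A)\le\bar Q(A)/N$ for $A\in\Pi_M$. By \eqref{eq:tv} and the Cauchy--Schwarz inequality,
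\begin{equation}\label{eq:cs}
\E\,\dtv(Q,\bar Q)\le\frac12\sum_{A\in\Pi_M}\sqrt{\frac{\bar Q(A)}N}\le\frac{2^M}{2\sqrt N}.
\end{equation}

\paragraph{Part 1.}
Let $H$ be the histogram with cell masses $n(A)/N$. By \eqref{eq:tv} and \eqref{eq:upper},
\[
\dtv(\hat C_M,H)\le\min\left\{1,\frac{4^MM^2}N\right\}\le\frac{M2^M}{\sqrt N}.
\]
The counts are binomial, so \eqref{eq:cs} applies to $H$, whose mean is $C_M$. Adding the two bounds gives the first inequality. The second holds because $\gamma(M)\le2^{-M}$, as each cell lies in a vertical strip of $C$-measure $2^{-M}$.

\paragraph{Part 2.}
Let $p_M$ and $\hat c_M$ be the densities of $\cP_M$ and $\hat C_M$, and put $q=\hat C_M(B)$. Weighting the posterior by the likelihood $p_M(x)$ is the same as observing $x$, so Bayes' formula gives $\E\{p_M(x)\cP_M(B^c)|\bY\}=\hat c_M(x)\hat C_M^x(B^c)$. Integrating over $x\in B$ and applying \eqref{eq:mono} to $B^c$,
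\[
q(1-q)-\var(\cP_M(B)|\bY)=\E\{\cP_M(B)\cP_M(B^c)|\bY\}
=\int_B\hat c_M(x)\,\hat C_M^x(B^c)\,dx\ge\frac{N+4}{N+5}\,q(1-q).
\]
Rearranging gives the claim.

\paragraph{Part 3.}
By part 2, \eqref{eq:cs} applies to $\cP_M$ given $\bY$, with mean $\hat C_M$. Adding part 1 gives the bound on $\E\,\dtv(\cP_M,C_M)$.

If $C$ has a density, then $b_M\to0$. For a continuous density this follows from uniform continuity. It extends to all densities because continuous functions are dense in $L^1$ and averaging over cells is an $L^1$ contraction. Once $b_M\le\delta/2$, Markov's inequality gives
\[
\E\,P(\dtv(\cP_M,C)\ge\delta|\bY)\le\frac2\delta\cdot\frac{(M+1)2^M}{\sqrt N}.
\]
The right side tends to zero when $N/(4^MM^2)\to\infty$. If it is summable in $M$, then the posterior probabilities have a finite sum almost surely, and so they tend to zero almost surely. $\square$

\subsection{Proof of Proposition \ref{prop:disc}}

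The upper bound is the triangle inequality. By \eqref{eq:tv}, the distance $\dtv(\hat C_M,C_M)$ is attained on a union of cells of level $M$, where $C_M$ and $C$ agree. It is therefore at most $\dtv(\hat C_M,C)$, and so $b_M\le2\dtv(\hat C_M,C)$. The equivalence now follows from part 1 of Proposition \ref{prop:main}.

In the example, $c\ge1/2$, so $\gamma(M)\ge4^{-M}/2$ and $R\le2\cdot8^{-M}$. Let $B$ be the union of the left halves of the level-$M$ cells below the line $v=1/2$, and put $h=2^{-M}$. Each of the $1/h$ columns contributes
\[
\frac12\int_{-h/2}^0(-2t)\,dt\int_0^{1/2}(1-2v)\,dv=\frac{h^2}{32}
\]
to $C(B)-C_M(B)$. Thus $b_M\ge2^{-M}/32$, which is not $O(R)$. $\square$

\subsection{Proof of Proposition \ref{prop:deep}}

We use a second-moment bound of the kind introduced by \citet{kraft1964}. Let $W=\prod_{j=L+1}^MW_j$, where each $W_j\ge0$ has mean one and variance at most $j^{-2}$, conditionally on the earlier factors. Then $\E W=1$ and
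\begin{equation}\label{eq:kraft}
(\E|W-1|)^2\le\prod_{j>L}(1+j^{-2})-1\le e^{1/L}-1\le2/L.
\end{equation}

\paragraph{The posterior is close to its mean.}
Condition on $\bY$, fix $A\in\Pi_M$, and take $W_j=Z_{A_j}/\E(Z_{A_j}|\bY)$. A $Beta(a,b)$ variable divided by its mean has variance $b/\{a(a+b+1)\}\le1/a$, so \eqref{eq:kraft} applies. Further, $W$ is independent of $\cP_L$, and
\[
\cP_M(A)-\hat C_M(A)=\frac{\hat C_M(A)}{\hat C_L(A_L)}\{\cP_L(A_L)-\hat C_L(A_L)\}W+\hat C_M(A)(W-1).
\]
We take expected absolute values and sum over $A$. The ratios $\hat C_M(A)/\hat C_L(A_L)$ sum to one within each cell of level $L$, so \eqref{eq:cs} at that level gives
\begin{equation}\label{eq:d1}
\E\,\dtv(\cP_M,\hat C_M)\le\frac{2^L}{2\sqrt N}+\frac12\sqrt{\frac2L}.
\end{equation}

\paragraph{The mean is accurate for checkerboard data.}
Let $\bY'$ be a sample of size $N$ from $C_L$, with counts $n'$ and posterior means $\hat C'_m$. For $A\in\Pi_M$, we have $\hat C'_M(A)=\hat C'_L(A)W$, now with
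\[
W_j=\frac{4\{j^2+n'(A_j)\}}{4j^2+n'(A_{j-1})}.
\]
For $j>L$, given all counts at levels below $j$, the count $n'(A_j)$ is $Binomial(k,1/4)$ with $k=n'(A_{j-1})$. Hence $W_j$ has conditional mean one and conditional variance $3k/(4j^2+k)^2\le j^{-2}$. Applying \eqref{eq:kraft} given the counts at level $L$, and summing over $A$, we get $\E\,\dtv(\hat C'_M,\hat C'_L)\le\frac12\sqrt{2/L}$. Part 1 of Proposition \ref{prop:main}, for the copula $C_L$ at level $L$, then gives
\begin{equation}\label{eq:d2}
\E\,\dtv(\hat C'_M,C_L)\le\frac12\sqrt{\frac2L}+\frac{(L+\frac12)2^L}{\sqrt N}.
\end{equation}

\paragraph{The mean is stable under a change of data.}
Choose the pairs $(Y_i,Y'_i)$ i.i.d.\ from a maximal coupling of $C$ and $C_L$. The number $K$ of indices with $Y_i\ne Y'_i$ then has mean $Nb_L$. Let $Q$ be the $M$-level posterior mean based on the other $N-K$ observations. By repeated use of \eqref{eq:mono}, both $\hat C_M$ and $\hat C'_M$ dominate the measure $\{1-K/(N+4)\}Q$. Therefore
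\begin{equation}\label{eq:d3}
\E\,\dtv(\hat C_M,\hat C'_M)\le\frac{\E K}{N+4}\le b_L.
\end{equation}

Adding \eqref{eq:d1}, \eqref{eq:d2}, \eqref{eq:d3} and $\dtv(C_L,C)=b_L$ proves the bound. For the last assertion, let $M,N\to\infty$ with $L$ fixed, and then let $L\to\infty$. $\square$

\end{document}
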